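# How Much Can an Insider Lose by Internalizing Her Price Impact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-asset CARA-normal market of Anthropelos and Robertson, with Pareto optimal endowments, an insider may gain more from trade as a price taker than in the linear equilibrium where she internalizes her price impact. We determine how large the ratio of these gains can be, measuring gains by ex-ante certainty equivalents. For the linear price-taking equilibrium, the supremum of the ratio lies between $1+1/425$ and $1+1/400$, and the ratio exceeds one only if the insider's share $\lambda$ of total risk tolerance is below $1/6$. If discontinuous price-taking equilibria are included, the ratio is unbounded. For signal precision $p$, its supremum over equilibria and noise variances equals $\max\{1,\,p/((1+\lambda)p_\lambda)\}$ up to universal constants, where $p_\lambda=\frac{1+\lambda p}{1+\lambda}\log(1+p)$. Prices revealing one bit more than the linear price achieve this order. For the uninformed trader, the supremum of the corresponding ratio over equilibria is bounded by a universal constant and tends to $4(1-\lambda)^2/(2+p)$ as the noise vanishes. Hence he too may prefer a price-taking equilibrium.

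## Introduction

A large informed trader who accounts for her price impact responds optimally to the market she faces. Her counterparties anticipate this and adjust their demand, so she need not benefit in equilibrium. Anthropelos and Robertson [2024], henceforth AR, study this effect in the market of Grossman and Stiglitz [1980]. They compare a linear price-impact (PI) equilibrium with the linear price-taking (PT) equilibrium. They find that the uninformed trader always prefers the PI equilibrium, while the insider sometimes prefers the PT equilibrium.

AR establish the second finding by an expansion in which the insider's risk tolerance tends to zero. This leaves open how large her loss can be. It also leaves open whether either finding depends on the choice of competitive benchmark, since the Grossman–Stiglitz market has nonlinear equilibria as well (Pálvölgyi and Venter [2016]). We answer both questions.

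### Methodology and Main Contributions

We keep AR's single-asset model, their Pareto optimal endowments and their linear PI equilibrium. A trader's *gain* is the ex-ante certainty equivalent in excess of its no-trade value.

First, AR's loss result cannot be made quantitatively large. For all parameter values, the insider's gain in the linear PT equilibrium exceeds her PI gain by less than $0.25\%$, and this bound cannot be lowered to $0.235\%$ (Theorem 2.1). Any loss requires the uninformed trader to be more than five times as risk tolerant as the insider.

Second, against nonlinear PT equilibria she can lose almost her entire gain. Theorem 2.2 determines, up to universal constants and for all parameter values, her best gain over all measurable PT equilibria. Theorem 2.3 deduces the worst-case ratio to her PI gain. It has order $p/\log(1+p)$ for given signal precision $p$, and order $1/(\lambda\log(1+1/\lambda))$ for given risk tolerance share $\lambda$. The equilibria producing large ratios have discontinuous prices.

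Third, the uninformed trader's preference for the PI equilibrium does not extend to nonlinear PT equilibria. These can give him nearly twice his PI gain, though never more than a universal multiple of it (Theorem 2.4).

The last three theorems rest on a change of measure that reduces the equilibrium conditions to a revelation requirement and one conditional moment equation. This equation yields upper bounds with no regularity assumption on prices. Its step-function solutions yield the lower bounds.

### Connection with the related literature

The PI model descends from Kyle [1985, 1989] and Rochet and Vila [1994]. The closest results are AR's Propositions 3.3–3.5, which concern the signs of the utility differences between the two linear equilibria. For equal risk tolerances, AR's comparison for the insider relies on a software check, and Theorem 2.1 includes an analytic proof. Our proofs use only AR's linear equilibria and their closed-form utilities.

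Pálvölgyi and Venter [2016] show that the linear PT equilibrium is the only one with a continuous price function. They also construct discontinuous equilibria, including nearly fully revealing ones. The fact that every equilibrium price reveals the linear market signal appears in their work and in Breon-Drish [2015]. The idea of encoding several variables in one discontinuous price goes back to Jordan [1982]. We use both ideas. Our contribution is to bound utility across the whole equilibrium set and to construct equilibria matching the bounds. We are not aware of earlier results of this kind.

### Structure of the paper

Section 1 describes the equilibria and Section 2 states the utility comparisons. Section 3 characterizes and constructs PT equilibria. Section 4 discusses the economics. All proofs are in Appendix A.

## 1. The Equilibria

### Model and Uncertainty

There is one period, a riskless asset with zero interest, and a risky asset with payoff $X\sim N(0,1)$. The insider $I$ observes $G=X+Z_I$, where $Z_I\sim N(0,1/p)$. Noise traders demand $Z\sim N(0,1/p_N)$. The variables $X,Z_I,Z$ are independent. The insider and the uninformed trader $U$ have exponential utilities with risk tolerances $\alpha_I,\alpha_U$, and trader $i$ is endowed with $\alpha_i\widehat\Pi$ shares.

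Buying $\theta_i$ further shares at price $P$ gives terminal wealth $\alpha_i\widehat\Pi X+\theta_i(X-P)$. As in AR, we pass to the measure with density proportional to $e^{-\widehat\Pi X}$ and recenter $X$, $G$ and $P$. This reduces the model to $\widehat\Pi=0$ without changing trades or gains, whatever the price function. In units of risk tolerance, the gain of trader $i$ is then
$$\Gamma^i=-\log\mathbb E\big[e^{-\theta_i(X-P)/\alpha_i}\big].$$
The market clears if $\theta_I+\theta_U+Z=0$. The free parameters are
$$p>0,\qquad \kappa=\alpha_I^2p_N>0,\qquad \lambda=\frac{\alpha_I}{\alpha_I+\alpha_U}\in(0,1),$$
and we abbreviate
$$\varepsilon=\frac{\lambda}{1-\lambda},\qquad \mu=\varepsilon(1+p),\qquad t=\kappa p(1+p),\qquad \nu=\frac p{1+t},\qquad \omega=\lambda\nu.$$

### Price-impact equilibrium

In the PI equilibrium the insider optimizes against a price that is affine in $\theta_I+Z$, while $U$ takes the price as given. AR's cubic equation can be written
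$$y=\mu+t\,\frac{1+y+\varepsilon}{(1+y)^2}.\tag{1}$$
It has a unique positive root $y$. By AR's Theorem 1.2 and Proposition 3.1, the gains are $\Gamma^I_\iota=\frac12\log(1+\phi_\iota)$ and $\Gamma^U_\iota=\frac12\log(1+\chi_\iota)$, where
$$\phi_\iota=\frac pt\,\frac{t+y^2}{1+2y},\qquad \chi_\iota=\frac{\varepsilon^2}{\kappa}\,\frac{\kappa p+(1+y)^2}{(1+2y)^2}.\tag{2}$$

### Price-taking equilibria

A *PT equilibrium* is a Borel function $P$ of $(G,Z)$ at which the market clears almost surely when both traders take $P$ as given, $I$ optimizes given $\sigma(G,P)$, and $U$ optimizes given $\sigma(P)$. We write $\overline\Gamma^i$ for the supremum of $\Gamma^i$ over all PT equilibria.

The linear PT price $P_0$ is a positive multiple of $H=G+Z/(\alpha_Ip)$. By AR's Propositions 1.3 and 3.1, its gains are $\Gamma_0^I=\frac12\log(1+\phi)$ and $\Gamma^U_0=\frac12\log(1+\chi)$, where
$$L=\mu+t(1+\varepsilon),\qquad \phi=\frac pt\,\frac{t+L^2}{(1+L)^2},\qquad \chi=\frac{\varepsilon^2}{\kappa}\,\frac{1+\kappa p}{(1+L)^2}.\tag{3}$$

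## 2. Indirect Utility

### Comparison with the linear equilibrium

We begin with the comparison made by AR.

**Theorem 2.1.** *For all $(p,\kappa,\lambda)$ we have $\Gamma^I_0<(1+\frac1{400})\Gamma^I_\iota$, whereas*
$$\sup_{p,\kappa,\lambda}\frac{\Gamma^I_0}{\Gamma^I_\iota}>1+\frac1{425}.$$
*Moreover, there is $\lambda^*\in(0.15,1/6)$ such that $\Gamma^I_0>\Gamma^I_\iota$ for some $(p,\kappa)$ if and only if $\lambda<\lambda^*$.*

The proof identifies the supremum exactly as that of an explicit rational function on the unit square.

### Comparison with all price-taking equilibria

Over the whole equilibrium set, the insider's best gain is governed by $\Gamma_0^I$ and
$$K=\frac{\nu}{1+\omega}=\frac{p}{1+\lambda p+\kappa p(1+p)}.$$

**Theorem 2.2.** *For all $(p,\kappa,\lambda)$,*
$$\max\Big\{\Gamma^I_0,\frac K{25}\Big\}\le\overline\Gamma^I\le\min\Big\{2\Gamma^I_0+16K,\ \Gamma_0^I+\frac8\lambda\Big\}.$$
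*The lower bound is met by an equilibrium whose price reveals only $H$ and at most one further binary variable.*

In monetary terms, no PT equilibrium improves on the linear one by more than $8(\alpha_I+\alpha_U)$ for the insider. Also, $\overline\Gamma^I=O(1/p)$ as $p\to\infty$ with $\kappa,\lambda$ fixed. AR's contrast between an increasing PI gain and a vanishing PT gain therefore holds under every equilibrium selection.

The size of the loss from internalization, however, depends heavily on the selection.

**Theorem 2.3.** *For all $(p,\lambda)$,*
$$\frac{M}{75}\le\sup_{\kappa>0}\frac{\overline\Gamma^I}{\Gamma^I_\iota}\le75M,\qquad M=\max\Big\{1,\frac{p}{(1+\lambda p)\log(1+p)}\Big\}.$$
*Consequently, up to universal multiplicative constants,*
$$\sup_{\kappa,\lambda}\frac{\overline\Gamma^I}{\Gamma^I_\iota}\asymp\frac p{\log(1+p)},\qquad \sup_{p,\kappa}\frac{\overline\Gamma^I}{\Gamma^I_\iota}\asymp\frac1{\lambda\log(1+1/\lambda)}.$$

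For example, take $\alpha_U=p_N=1$ and $\alpha_I=1/p$, and let $p\to\infty$. Then $\Gamma^I_\iota\sim\frac12\log p$, while $K\sim p/3$.

### The uninformed trader

**Theorem 2.4.** *There is a universal constant $C$ such that $\overline\Gamma^U\le C\,\Gamma^U_\iota$ for all $(p,\kappa,\lambda)$. For fixed $(p,\lambda)$,*
$$\lim_{\kappa\to\infty}\frac{\overline\Gamma^U}{\Gamma^U_\iota}=\frac{4(1-\lambda)^2}{2+p}.$$

Thus, if $2+p<4(1-\lambda)^2$ and noise trading is small enough, the uninformed trader strictly prefers some PT equilibrium to the PI equilibrium.

## 3. Equilibrium Structure

### A characterization

Let $m=\mathbb E[X|G]$, $\bar m=\mathbb E[X|H]$ and $\Sigma=\operatorname{Var}(X|G)=1/(1+p)$. Gaussian conditioning gives $v:=\operatorname{Var}(m|H)=\nu\Sigma$. Define
$$\xi=\frac{\bar m-P_0}{\sqrt{\Sigma+v}},\qquad \eta=\xi\sqrt{\frac\nu{1+\nu}},\qquad u=\frac{m-\bar m}{\sqrt v}+\eta.$$
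The variable $\xi$ is the uninformed trader's Sharpe ratio in the linear equilibrium, and it is a multiple of $H$. Since $e^{-\Gamma_0^U}=\mathbb E[e^{-\xi^2/2}]$, we have $\xi\sim N(0,\chi)$.

The pair $(H,u)$ is an invertible linear function of $(G,Z)$, and $u\sim N(\eta,1)$ given $H$. Define $\mathbb Q$ by $d\mathbb P/d\mathbb Q=e^{\eta u-\eta^2/2}$. Under $\mathbb Q$, the law of $H$ is unchanged and $u$ is an independent standard normal variable.

Given any Borel function $P$ of $(G,Z)$, define $d$ and $D$ by
$$P=P_0+\sqrt v\,d,\qquad d=(1-\lambda)D.$$

**Proposition 3.1.** *$P$ is a PT equilibrium if and only if $H$ is $\sigma(P)$-measurable up to null sets and*
$$\mathbb E^{\mathbb Q}\big[(u-D)e^{-\omega Du}\,\big|\,P\big]=0.\tag{4}$$
*In that case, with $T=\omega D(u-D)$,*
$$e^{-\Gamma^I}=\mathbb E^{\mathbb Q}\exp\Big(-\frac{\xi^2}2+\eta d-\frac\nu2(u-d)^2\Big),\tag{5}$$
$$e^{-\Gamma^U}=\mathbb E^{\mathbb Q}\exp\Big(-\frac{\xi^2}2+\eta d-T-\frac{\lambda\omega}2D^2\Big).\tag{6}$$

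Taking $D=0$ gives
$$\Gamma^I_0=\tfrac12\log(1+\nu)+\tfrac12\log(1+\chi).\tag{7}$$

### Constructing equilibria

Cut $\mathbb R$ at finitely many points and group the resulting intervals into nonempty cells $A_1,\dots,A_n$. A *scheme* is such a partition together with numbers $D_1,\dots,D_n$ satisfying
$$\int_{A_j}f_j(u)\,du=0,\qquad f_j(u)=(u-D_j)e^{-\omega D_ju-u^2/2},\qquad j=1,\dots,n.\tag{8}$$
It is *regular* if the Jacobian of these $n$ integrals with respect to the cut points has rank $n$. Its *gains* are defined by (5) and (6) with $D=\sum_jD_j\mathbf 1_{A_j}(u)$.

The price associated with this step function need not reveal $H$. A small perturbation repairs this.

**Proposition 3.2.** *The gains of a regular scheme with $n$ cells are limits of the gains of PT equilibria whose prices reveal exactly $H$ and an $n$-valued variable.*

**Proposition 3.3.** *For all $(p,\kappa,\lambda)$ there is a regular two-cell scheme in which the insider's gain is at least*
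$$\frac{(1-\lambda)^2}{18}\,\frac{\nu}{1+\nu}\,K.$$

## 4. Intuition and predictions

In either linear equilibrium, the insider's interim gain is proportional to $(m-P)^2$, the square of a centered Gaussian variable. There are therefore states where the price nearly equals her valuation and she earns almost nothing. These states dominate the ex-ante utility of a very risk averse trader, so her gain is only logarithmic in her trading opportunities.

The two-cell scheme removes these states. Its cells have the form $[-c,0)\cup[c,\infty)$ and $(-\infty,-c)\cup[0,c)$, so mildly bad news is pooled with very good news, and conversely. The price is more informative than the linear price. Yet when $K$ is large it stays away from the insider's valuation with high probability, which makes her profit much less risky. Moving the price also forces the uninformed trader to change his position. His limited risk tolerance accounts for the cap of order $1/\lambda$.

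By the uniqueness theorem of Pálvölgyi and Venter, large losses require a discontinuous competitive benchmark. If one admits only continuous prices, internalizing price impact costs the insider at most a quarter of one percent of her gain. We have not optimized the constants in Theorems 2.2 and 2.3. We also do not determine the best $C$ in Theorem 2.4, which is at least $2$.

## Appendix A. Proofs

Conditional expectations given $P$ are taken with respect to regular conditional laws. Since $X$ and $u$ are Gaussian, their conditional laws almost surely have exponential moments of every order.

### A.1. Proofs from Section 3

**Proof of Proposition 3.1.** The residual $X-m\sim N(0,\Sigma)$ is independent of $(G,Z)$. Hence the insider demands $\theta_I=\alpha_I(m-P)/\Sigma$, and clearing requires
$$\theta_U=-Z-\theta_I=\alpha_I\big(P/\Sigma-pH\big).\tag{9}$$
In equilibrium $\theta_U$ is $\sigma(P)$-measurable, so $H$ is as well.

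Suppose now that $H$ is $\sigma(P)$-measurable. The uninformed trader's problem is strictly convex, so (9) is optimal if and only if it satisfies the first-order condition. After integrating out $X-m$, this condition reads
$$\mathbb E\big[(m-P-\Sigma\theta_U/\alpha_U)\,e^{-\theta_Um/\alpha_U}\,\big|\,P\big]=0.\tag{10}$$
At $P=P_0$, the demand (9) equals $\alpha_U(\bar m-P_0)/(\Sigma+v)=\alpha_U\eta/\sqrt v$. For general $P$, the definitions therefore give
$$\sqrt v\,\theta_U/\alpha_U=\eta+\omega D,\qquad m-P=\sqrt v\,(u-d+\eta/\nu).$$
The first factor in (10) is thus $\sqrt v(u-D)$. The second is $e^{-(\eta+\omega D)u}$ times a positive $\sigma(P)$-measurable factor. Bayes' rule turns (10) into (4).

Integrating out $X-m$ in the utilities gives
$$e^{-\Gamma^I}=\mathbb E\exp\Big(-\frac\nu2\Big(u-d+\frac\eta\nu\Big)^2\Big),$$
$$e^{-\Gamma^U}=\mathbb E\exp\Big(-(\eta+\omega D)\Big(u-d+\frac\eta\nu\Big)+\frac{(\eta+\omega D)^2}{2\nu}\Big).$$
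Passing to $\mathbb Q$ adds $\eta u-\eta^2/2$ to each exponent. Expanding and using $\eta^2(1+1/\nu)=\xi^2$ yields (5) and (6). ∎

**Proof of Proposition 3.2.** By the implicit function theorem, for every vector near $(D_1,\dots,D_n)$ we can choose nearby cut points, depending continuously on that vector, so that (8) still holds.

Let $s=P_0/((1-\lambda)\sqrt v)$, a positive multiple of $H$, and fix a small $\gamma>0$. For each $j$, write $s+D_j=\gamma(k+r)$ with $k\in\mathbb Z$ and $r\in[0,1)$. Put
$$\pi_j(s)=\gamma\Big(k+\frac{j-1+r}n\Big),\qquad D_j(s)=\pi_j(s)-s.$$
Then $|D_j(s)-D_j|<\gamma$. Let $A_1(s),\dots,A_n(s)$ be the cells chosen for the vector $(D_j(s))_j$, and set
$$P=(1-\lambda)\sqrt v\,\pi_j(s)\quad\text{when }u\in A_j(s).$$
The number $\pi_j(s)$ determines $k$, $j$ and $r$, and hence $s$. So $P$ reveals exactly $H$ and the cell index. Condition (4) then reduces to (8) for the perturbed cells, and $P$ is an equilibrium.

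As $\gamma\to0$, its $D$ is uniformly bounded and converges almost surely to the scheme's step function. Since $\eta d-\xi^2/2\le d^2/2$, the integrands in (5) and (6) are dominated by $e^{c(1+|u|)}$ for a constant $c$. The gains converge by dominated convergence. ∎

**Proof of Proposition 3.3.** Put $x=u\sqrt{1+\omega}$ and $\beta=\omega/(1+\omega)$. Take $D_\pm=\pm1/(3\sqrt{1+\omega})$. Let $A_+$ correspond to $x\in[-c,0)\cup[c,\infty)$, and let $A_-$ be its complement. By symmetry, both equations in (8) reduce to
$$J(c):=\int_{[-c,0)\cup[c,\infty)}\Big(x-\frac13\Big)e^{-\beta x/3-(1-\beta)x^2/2}\,dx=0.$$
The exponential is at most $e^{2/9}$ on $[-2/3,0]$ and at least $e^{-x^2/2}$ on $[2/3,\infty)$. Moreover,
$$\int_{2/3}^\infty e^{-x^2/2}dx\le\sqrt{\pi/2}-\frac23+\frac4{81}<0.64.$$
Hence
$$J(2/3)\ge e^{-2/9}-\frac{0.64}3-\frac49e^{2/9}>0.$$
As $J(c)<0$ for large $c$, there is a root $c>2/3$.

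The Jacobian column of a cut point is $\pm(f_+,-f_-)$ evaluated at that point. The signs of $(f_+,f_-)$ are $(-,+)$ at $x=0$ and $(+,+)$ at $x=c$. These two columns are therefore independent, and the scheme is regular.

Because $c>2/3$, we have $|u-d|\ge|d|$ on both cells, where $d^2=(1-\lambda)^2/(9(1+\omega))$. Also $\eta d-\xi^2/2\le\nu d^2/(2(1+\nu))$. The exponent in (5) is thus at most $-\nu^2d^2/(2(1+\nu))$, which gives the claim. ∎

### A.2. Proofs from Section 2

**Proof of Theorem 2.1.**

*Step 1: reduction to $\mu=\varepsilon$.* Put
$$\varrho=\frac{\phi}{\phi_\iota}=\frac{t+L^2}{t+y^2}\,\frac{1+2y}{(1+L)^2}.$$
Then $\Gamma_0^I>\Gamma^I_\iota$ if and only if $\varrho>1$, and concavity of the logarithm gives $\Gamma^I_0/\Gamma^I_\iota\le\max\{1,\varrho\}$. Through (1) and (3), $\varrho$ is a continuous function of $(\varepsilon,\mu,t)$ on the set $\mu\ge\varepsilon>0$, $t>0$. We have
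$$L-y=t\Big(\frac y{1+y}+\varepsilon\Big(1-\frac1{(1+y)^2}\Big)\Big)>0.\tag{11}$$

Start from any model, so that $\mu>\varepsilon$. Hold $y$ and $L$ fixed and increase $\varepsilon$, defining $t$ by (11) and setting $\mu=L-t(1+\varepsilon)$. Equation (1) continues to hold. Since $t$ decreases and $L>y$, the ratio $\varrho$ increases. Since $\mu<L$ throughout, we eventually reach $\mu=\varepsilon$.

Conversely, fix $(\varepsilon,t)$ and let $p\to0$ with $\kappa=t/(p(1+p))$. Then $\phi,\phi_\iota\to0$, so $\Gamma^I_0/\Gamma^I_\iota\to\varrho(\varepsilon,\varepsilon,t)$. It therefore suffices to study $\mu=\varepsilon$.

*Step 2: a rational parametrization.* When $\mu=\varepsilon$, put
$$w=\frac y{1+y},\qquad z=\frac t{y(1+y)},\qquad q=\frac{1-z}{1-w^2z}.$$
Equation (1) becomes $\varepsilon=y(1-z)/(1+wz)$. Thus $(w,z)$ ranges over $(0,1)^2$, with $\lambda=wq$ and $1-z<q<1$.

Since $1+L=(1+\varepsilon)(1+t)$, we have $(t+L^2)/(1+L)^2=(t+\lambda^2)/(1+t)$. Hence
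$$\varrho-1=\frac{\lambda^2(1+2y)-(y-t)^2-ty^2}{(t+y^2)(1+t)}=\frac{w^2\,\Theta}{(z+w)(wz+(1-w)^2)},\tag{12}$$
where
$$\Theta=z(1-2w-2z+wz)-w(1-w)^2q^2(1-2z+w^2z^2).$$
At $(w,z)=(1/8,11/50)$, expression (12) equals $0.002362\ldots>1/425$. This proves the lower bound.

*Step 3: the upper bound.* If $z\ge1/2$, then $\Theta\le(2z-1)(w(1-w)^2-z)\le0$. If $z<1/2\le w$, both terms of $\Theta$ contribute negatively. So assume $w,z<1/2$. Then
$$q^2(1-2z+w^2z^2)\ge(1-z)^2(1-2z)=\frac34-\frac{15}8z+\Big(z-\frac14\Big)^2(4-2z)\ge\frac34-\frac{15}8z.$$
It follows that
$$(z+w)(wz+(1-w)^2)-400w^2\Theta\ge az^2-bz+c,$$
where
$$a=w(1+800w-400w^2),\qquad c=w(1-w)^2(1+300w^2),$$
$$b=-1+2w+398w^2-50w^3-1500w^4+750w^5.$$
As $a,c,z>0$, it suffices to show $b<2\sqrt{ac}$. With $x=10w\in(0,5)$,
$$2\sqrt{ac}=2w(1-w)\sqrt f,\qquad f=1+80x-x^2+240x^3-12x^4.$$

We claim that $\sqrt f\ge24x-6.8$. This is trivial for $x\le0.28$. For $x\in[0.28,5]$, use the identity
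$$f-(24x-6.8)^2=(210x-12x^2-33.25)(x-1.25)^2-4.85(x-1.25)+0.650625.$$
The first factor on the right is concave and exceeds $24$ at both endpoints. Since $4.85^2<4\cdot24\cdot0.65$, the right side is positive.

Consequently
$$2\sqrt{ac}-b\ge g(x):=1-1.56x+0.956x^2-0.43x^3+0.15x^4-0.0075x^5.$$
On $[0,5]$ we have $g''\ge1.912-2.58x+1.05x^2>0.3$. Also $g(1.3)>0.04$ and $|g'(1.3)|<0.05$. Taylor's formula gives $g>0.04-0.05^2/0.6>0$. Hence $\varrho<1+1/400$.

*Step 4: the threshold.* Let $S$ be the set of values of $\lambda=wq$ at points where $\Theta>0$. By Step 1, every $\lambda\in S$ admits a loss, and every $\lambda$ admitting a loss lies below an element of $S$. It remains to show that $S=(0,\lambda^*)$ with $0.15<\lambda^*<1/6$.

Suppose $1/3\le w<1/2$ and $z<1/2$. The first term of $\Theta$ is at most $z(1-5z)/3\le1/60$. It is positive only if $z<1/5$, and then the subtracted term is at least $\frac18\cdot\frac{16}{25}\cdot\frac35>\frac1{60}$. Thus $\Theta>0$ forces $w<1/3$ and $z<1/2$.

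In that region $\Theta$ decreases in $w$, while $\lambda$ increases strictly in $w$ and vanishes as $w\to0$. So $S$ is an open interval $(0,\lambda^*)$. At $(w,z)=(0.19,0.2)$ we have $\Theta>0.002$ and $\lambda>0.15$.

Finally, suppose $\Theta>0$ and put $s=1-2z>0$. Then
$$\frac{\lambda^2(1-w)^2}{w}<\frac{z(1-2w-2z+wz)}{s}=\frac{1+w}2-\frac{(2-w)s}4-\frac{3w}{4s}\le\frac{1+w-\sqrt{3w(2-w)}}2.$$
In terms of $y\in(0,1)$, this gives
$$\lambda^2<\frac{y(1-y)^2}{2\big(1+2y+\sqrt{3y(2+y)}\big)}\le\frac{\sqrt y\,(1-y)^2}{2(\sqrt8+\sqrt6)}.$$
The last expression is largest at $y=1/5$, where it is below $0.0272<1/36$. ∎

For the remaining proofs, fix a PT equilibrium. Write $\mathbb E_H=\mathbb E^{\mathbb Q}[\,\cdot\,|H]$ and $\bar u=\mathbb E^{\mathbb Q}[u|P]$. Tilt the $\mathbb Q$-law of $u$ given $P$ by $e^{su}$. Its mean is nondecreasing in $s$, equals $\bar u$ at $s=0$, and equals $D$ at $s=-\omega D$ by (4). Therefore
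$$D\bar u\ge D^2,\qquad |D|\le|\bar u|,\qquad \mathbb E_H[D^2]\le1.\tag{13}$$

**Proof of Theorem 2.2.**

*Lower bound.* Clearly $\overline\Gamma^I\ge\Gamma_0^I$. If $K\le10$, then (7) gives $\Gamma^I_0\ge\frac12\log(1+K)\ge K/25$. If $K>10$, then $\lambda<1/10$ and $\nu>10$. The bound in Proposition 3.3 then strictly exceeds $K/25$, and Proposition 3.2 supplies the required equilibrium.

*Upper bound when $\omega\le1$.* By (13), $d\bar u\ge d^2$, so $\mathbb E_H[(u-d)^2]\le1-\mathbb E_H[d^2]$. We also have
$$\eta d+\frac\nu2d^2\ge-\frac{\eta^2}{2\nu}\ge-\frac{\xi^2}2.\tag{14}$$
Jensen's inequality conditional on $H$, applied in (5), gives $e^{-\Gamma^I}\ge e^{-\nu/2}\,\mathbb E[e^{-\xi^2}]$. That is,
$$\Gamma^I\le\frac\nu2+\frac12\log(1+2\chi).$$
Here $\nu/2\le K\le1/\lambda$. By (7), the logarithmic term is at most $\min\{2\Gamma_0^I,\ \Gamma^I_0+\frac12\log2\}$. Both upper bounds follow.

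*Upper bound when $\omega>1$.* We show that $u$ and $D$ must be small together with substantial probability. Put $x=\sqrt\omega\,u$ and $V=\sqrt\omega\,D$. Given $H$, the $\mathbb Q$-density of $x$ is $f_0e^{-x^2/(2\omega)}$, where $f_0=(2\pi\omega)^{-1/2}$. Multiplying (4) by a $\sigma(P)$-measurable factor shows that
$$W=\operatorname{sgn}(V)\,(V-x)\,e^{V^2/2-Vx}\,\mathbf 1_{\{|V|>2\}}$$
has conditional $\mathbb Q$-mean zero given $P$.

The variable $W$ is negative only if $x$ and $V$ have the same sign and $2<|V|<|x|$. In that case $|W|\le(|x|-2)e^{2-2|x|}$. Hence
$$\mathbb E_H[W^+]=\mathbb E_H[W^-]\le2f_0\int_2^\infty(x-2)e^{2-2x}dx=\frac{f_0}{2e^2}.$$
On $\{|x|\le1,\ |V|>2\}$ we have $W\ge1$. Therefore
$$\mathbb Q\big[|x|\le1,\ |V|\le2\,\big|\,H\big]\ge\Big(2e^{-1/2}-\frac1{2e^2}\Big)f_0>f_0.$$

On this event, $\frac\nu2(u-d)^2\le\frac9{2\lambda}$, and (14) gives $\eta d\ge-\frac{\xi^2}2-\frac2\lambda$. Restricting (5) to the event and using (7) with $\omega\le\nu$, we obtain
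$$\Gamma^I\le\frac12\log(2\pi\omega)+\frac12\log(1+2\chi)+\frac{13}{2\lambda}\le\Gamma_0^I+\frac12\log(4\pi)+\frac{13}{2\lambda}\le\Gamma^I_0+\frac8\lambda.$$
Finally, $1/\lambda<2K$ when $\omega>1$, which gives the other upper bound. ∎

**Proof of Theorem 2.3.**

*Upper bound.* If $\nu\le1$, then (7) gives $K\le\nu\le3\Gamma^I_0$. Theorems 2.1 and 2.2 imply $\overline\Gamma^I\le50\Gamma_0^I\le51\Gamma^I_\iota$.

If $\nu>1$, then $t<p$. Let $y_0>0$ solve $y_0(1+y_0)=t$, so that $y_0<\sqrt{1+p}$. Since $t+y^2-y_0(1+2y)=(y-y_0)^2$, formula (2) gives
$$1+\phi_\iota\ge1+\frac p{1+y_0}\ge1+\frac p{1+\sqrt{1+p}}=\sqrt{1+p}.$$
Thus $\Gamma^I_\iota\ge\frac14\log(1+p)$. As $K\le p/(1+\lambda p)$, Theorems 2.1 and 2.2 give $\overline\Gamma^I/\Gamma^I_\iota\le3+64M\le75M$.

*Lower bound.* As $\kappa\to0$, both $y$ and $L$ tend to $\mu$. So $t\phi$ and $t\phi_\iota$ have positive limits, and $\Gamma_0^I/\Gamma^I_\iota\to1$. The supremum is therefore at least $1$. This settles the case $M=1$, which includes all $\lambda\ge1/2$ because $\log(1+p)\ge2p/(2+p)$.

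For $\lambda<1/2$, choose $\kappa$ so that $t=1$. Then $y<L\le3+p$, and
$$1+\phi_\iota\le1+p(1+y/2)\le(1+p)^3,\qquad K\ge\frac p{2(1+\lambda p)}.$$
The bound $\overline\Gamma^I\ge K/25$ now yields
$$\frac{\overline\Gamma^I}{\Gamma^I_\iota}\ge\frac p{75(1+\lambda p)\log(1+p)}.$$

*Consequences.* The function $p/\log(1+p)$ is increasing and at least $1$. Hence $\sup_\lambda M=p/\log(1+p)$. Treating $p\le1/\lambda$ and $p\ge1/\lambda$ separately gives $M\le1/(\lambda\log(1+1/\lambda))$. At $p=1/\lambda$, the value of $M$ is at least half this bound. ∎

**Proof of Theorem 2.4.** Below, $C$ denotes a universal constant that may change from line to line. Put $N=\varepsilon^2/\kappa$. From (2), (3) and $\nu(1+\nu)\le p(1+p)/t=1/\kappa$, we get
$$\Gamma^U_\iota\ge\tfrac12\log(1+N/4)\ge\tfrac18\log(1+N),\qquad \chi\le N,\qquad \lambda\omega+\omega^2\le N.\tag{15}$$

*The case $\omega>1/8$.* Completing the square gives
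$$\eta d-T-\frac{\lambda\omega}2D^2\ge D\big((1-\lambda)\eta-\omega u\big)+\frac\omega2D^2\ge-\frac{\xi^2}\omega-\omega u^2.$$
By (6) and $\omega\le8\omega^2\le8N$,
$$\Gamma^U\le\tfrac12\log(1+17\chi)+\tfrac12\log(1+2\omega)\le\log(1+17N)\le C\,\Gamma^U_\iota.$$

*The case $\omega\le1/8$.* Let $\rho=\max\{|u|,|\bar u|\}$. Jensen's inequality gives $\mathbb E_H[e^{\rho^2/3}]\le2\sqrt3$. By (13), $|u-D|\le2\rho$ and $|T|\le2\omega\rho^2\le\rho^2/4$.

By (4), both $(u-D)e^{-T}$ and $Te^{-T}$ have conditional $\mathbb Q$-mean zero given $P$. Using $\mathbb E_H[u]=0$ and $|1-e^{-T}|\le|T|e^{|T|}$, we find
$$|\mathbb E_H[D]|=\big|\mathbb E_H[(u-D)(1-e^{-T})]\big|\le4\omega\,\mathbb E_H[\rho^3e^{\rho^2/4}]\le C\omega,$$
$$\mathbb E_H[T]=\mathbb E_H[T(1-e^{-T})]\le4\omega^2\,\mathbb E_H[\rho^4e^{\rho^2/4}]\le C\omega^2.$$
Together with (13), these show that the exponent in (6) has $\mathbb E_H$-mean at least $-\xi^2-C\omega^2-\lambda\omega/2$. By Jensen's inequality,
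$$\Gamma^U\le\frac{\lambda\omega}2+C\omega^2+\frac12\log(1+2\chi).\tag{16}$$
Since $\lambda\omega+\omega^2\le\min\{N,1\}$, the right side is at most $C\log(1+N)$. With (15), this completes the proof of the uniform bound.

*The limit.* Fix $(p,\lambda)$ and let $\kappa\to\infty$. Equation (1) gives $y^2/t\to1$, and so
$$\Gamma^U_\iota\sim\frac{\varepsilon^2(2+p)}{8\kappa(1+p)},\qquad \frac{\lambda\omega}2\sim\frac{\lambda^2}{2\kappa(1+p)},\qquad \chi+\omega^2=O(\kappa^{-2}).$$
It suffices to prove $\overline\Gamma^U\sim\lambda\omega/2$. The upper estimate is (16).

For the lower estimate, fix $\gamma>0$. Partition $\mathbb R$ into finitely many intervals so that the conditional $\mathbb Q$-mean of $u$ given its interval has second moment above $1-\gamma$. Using two interior points $c_1<c_2$, split each interval into two cells: a middle piece and the rest. Choose the middle piece to lie strictly on one side of the interval's mean. The two cells then have distinct means $D_1\ne D_2$.

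At $\omega=0$, the cell means solve (8). The Jacobian with respect to the interior cut points is block diagonal, and each block has determinant equal to a nonzero multiple of $(c_1-c_2)(D_1-D_2)$. Also, at $\omega=0$ the $j$th integral in (8) has nonzero derivative in $D_j$. By the implicit function theorem, the same cells carry a regular scheme for all small $\omega$, and its values $D_j$ converge to the cell means as $\omega\to0$. Refining a partition does not lower the second moment of the conditional mean, so $\sum_j\mathbb Q[u\in A_j]D_j^2>1-\gamma$ for small $\omega$.

The inequality $e^{-T}\le1-Te^{-T}$ and (8) give $\mathbb E^{\mathbb Q}[e^{-T}\mid u\in A_j]\le1$. Under $\mathbb Q$, the variable $\eta$ is independent of $u$ and centered Gaussian with variance at most $\chi$. Hence the scheme's gain satisfies
$$e^{-\Gamma^U}\le\sum_j\mathbb Q[u\in A_j]\,e^{(\chi-\lambda\omega)D_j^2/2}.$$
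By Proposition 3.2, $\overline\Gamma^U\ge(1-\gamma-o(1))\lambda\omega/2$. Letting $\gamma\to0$ finishes the proof. ∎
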